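# A Design-Free Limit on the Dimension for Model Selection by the Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many candidate variables the lasso can handle on the most favourable design. The model has $n$ observations, $p$ normalized predictors, and $q$ nonzero coefficients with random positions and signs. The signal-to-noise ratio is arbitrary but bounded in $n$. For Gaussian noise and fixed $q\ge2$, we prove that model selection consistency forces $p\le(q/(q-1))^{n+o(n)}$ on every design. The same limit holds for every convex penalty that is invariant under permutations and sign changes. For $q=2$ the limit is sharp: for every $\varrho<2$, designs built from acute sets allow $p\approx\varrho^n$ at a large constant signal level and under any centred finite-variance noise, whereas normalized Gaussian designs stop at $\varrho=\sqrt2$. When $q\to\infty$ and $q^2=o(p)$, sign consistency of the lasso under Gaussian noise forces $n\ge(1-o(1))\,q\log(p/q)$ on every design.

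**Keywords** Lasso, Model selection, Ultra-high dimension, Convex penalties, Acute sets

**2000 MR Subject Classification** 62J05, 62J07, 62B10

## 1 Introduction

The lasso of Tibshirani [16] estimates a regression vector and selects its variables by solving one convex program. In the sparse linear model
$$y=X\beta+\epsilon,$$
with an $n\times p$ design $X$ and $q$ nonzero coefficients, it is given by
$$\widehat\beta\in\mathop{\rm argmin}_{\beta\in\mathbb R^p}\Big\{\frac1{2n}\|y-X\beta\|^2+\lambda\|\beta\|_1\Big\}.$$
Let $S$ and $\widehat S$ be the supports of $\beta$ and $\widehat\beta$. The estimator is *model selection consistent* if $\mathbb P(\widehat S=S)\to1$, and *sign consistent* if it also recovers the signs.

For a given design and sign pattern, sign consistency is governed by the irrepresentable condition [13, 19, 20]. For standard Gaussian designs and growing $q$, Wainwright [17] located the threshold at $n\sim2q\log(p-q)$ when the signal is strong. Candès and Plan [2] proved recovery of most sign patterns on incoherent deterministic designs.

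Yang and Yang [18] singled out data for which $q$ is fixed, $p$ may grow exponentially, and neither the signs nor the noise law is known. They sought conditions weaker than irrepresentability, and explored by simulation which triples $(n,p,q)$ the lasso can handle. We take up the second question. We do not use their conditions, which as stated also hold for the first design in their Example 1, where the lasso fails.

Which triples are feasible if the design may be chosen freely? Two kinds of design-free bounds are available, and neither answers this.

The first kind applies to all estimators. For fixed $q$, Gaussian noise of unit variance and coefficients of size $b$, Jin, Kim and Rao [10] showed that the limit on $n^{-1}\log p$, over all designs and estimators, is
$$\frac1{2q}\log(1+qb^2).\tag{1.1}$$
This tends to infinity with $b$. On Gaussian designs, $\ell_1$ methods are known to fall short of the information limit [1, 17], but this might be a defect of those designs.

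The second kind uses volume comparisons and concerns $\ell_1$ recovery of *all* sparse vectors, as in Linial and Novik [12]. It does not apply when a small proportion of supports may fail. Indeed, Theorem 3.3 below shows that $\ell_1$ estimation on most supports has no limit that is independent of the signal.

We show that selection does have such a limit. For fixed $q$, normalized columns, Gaussian noise and any bounded signal, no symmetric convex penalty is consistent on a random support beyond
$$\frac{\log p}{n}=\log\frac q{q-1}.$$
Normalized Gaussian designs reach exactly half of this exponent. For $q=2$ we construct designs on which the lasso reaches all of it, so the limit is exact and Gaussian designs are not optimal. We also prove the corresponding bound for sign consistency of the lasso when $q\to\infty$ and $q^2=o(p)$. For fixed $q\ge3$ we determine the best exponent only up to a factor of two.

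The main tool is an entropy version of the argument by which Danzer and Grünbaum [4] showed that a set in $\mathbb R^n$ without obtuse angles has at most $2^n$ points. Convex order replaces inclusion of convex hulls, and entropy replaces volume. This lets the argument tolerate both noise and exceptional supports.

Section 2 gives the setting and the two upper limits. Section 3 constructs designs on which selection is consistent. Section 4 compares the resulting relations between $p$, $q$ and $n$. Section 5 proves the upper limits.

## 2 Data Setting, Notations and Conditions

The design $X$ has columns $X_1,\dots,X_p$ and is deterministic unless stated otherwise. The noise terms are i.i.d. with mean $0$ and finite positive variance, which we scale to $1$. The vector $\beta$ is obtained by placing deterministic magnitudes $b_1,\dots,b_q>0$ at distinct uniformly random positions, with independent fair signs. Probabilities refer to the positions, the signs and the noise. Consistency therefore means consistency for most supports.

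The quantities $X,p,q,b_i$ may depend on $n$. We write $\|\cdot\|$ for the Euclidean norm, and "w.h.p." means with probability tending to one. Logarithms are natural. We use the following conditions.

**(C1)** $\|X_j\|^2\le n$ for all $j$.

**(C2)** $\sum_ib_i^2\le B^2$ for some constant $B\ge1$.

**(C3)** The noise is Gaussian.

Let $\mathcal D$ be the list of the $2p$ signed columns $\pm X_j/\sqrt n$. Dividing the model by $\sqrt n$ gives
$$Y=\sum_{i=1}^qb_ix_i+g,\qquad x_i\in\mathcal D,\qquad g=\epsilon/\sqrt n .$$
An element of $\mathcal D$ is *inactive* if its index is not in $S$. Let $C$ be the Gram matrix of $x_1,\dots,x_q$, let $\Pi$ be the projection onto their span, and put $\Pi^\perp=I-\Pi$. When $C$ is invertible, set
$$\Omega=C^{-1},\qquad w_i=\sum_j\Omega_{ij}x_j,\qquad r=\sum_iw_i .$$
Then $\langle w_i,x_j\rangle=\delta_{ij}$, $\langle w_i,w_j\rangle=\Omega_{ij}$ and $\langle x_i,r\rangle=1$. The irrepresentable condition says that $|\langle x,r\rangle|<1$ for all inactive $x$.

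A *symmetric convex selector* is a measurable function $\widehat\beta(y)$ which, for each $y$, minimizes
$$\frac1{2n}\|y-X\beta\|^2+{\rm pen}(\beta)$$
for some proper convex function ${\rm pen}:\mathbb R^p\to(-\infty,\infty]$ that is invariant under permutations and sign changes of the coordinates. The penalty may be chosen after seeing $X$ and $y$. This class contains the lasso, the elastic net and SLOPE, with any tuning rule. A *lasso estimator* is the case ${\rm pen}=\lambda\|\cdot\|_1$ with $\lambda=\lambda(X,y)>0$.

**Theorem 2.1** *Assume (C1)–(C3), and let $q\ge2$ be fixed. If a symmetric convex selector satisfies $\mathbb P(\widehat S=S)\to1$, then*
$$\limsup_{n\to\infty}\frac{\log p}{n}\le\log\frac q{q-1}.$$

**Theorem 2.2** *Assume (C1)–(C3), and let $q\to\infty$ with $q^2=o(p)$. If a lasso estimator is sign consistent, then*
$$\limsup_{n\to\infty}\frac{q\log(p/q)}{n}\le1 .$$

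**Remark 2.1** The bounds do not involve $B$. No assumption is made on the correlations or eigenvalues of the design. Since the theorems are negative, (C3) also rules out any guarantee that is claimed for all finite-variance noise laws.

**Remark 2.2** The entropy of the support is asymptotic to $q\log(p/q)$. The theorems say that at most $q\log\frac q{q-1}$ nats of it can be recovered per observation. This number decreases from $2\log2$ to $1$ as $q$ grows.

## 3 Model Selection Consistency

In this section $q\ge2$ is fixed, and the noise has any fixed law with mean $0$ and variance $1$. For the positive results we use only that $\|g\|\le2$ w.h.p. The following is the strong irrepresentable condition for most supports.

**(C4)** There is a constant $\eta\in(0,1)$ such that w.h.p. $C\succeq\eta I$ and $|\langle x,r\rangle|\le1-\eta$ for all inactive $x$.

If a random design has such a property w.h.p., then by averaging some deterministic sequence of designs has it too. The next lemma is standard [17, 19].

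**Lemma 3.1** *Under (C1) and (C4), the lasso with $\lambda=3/\eta$ is sign consistent whenever $\min_ib_i\ge5\sqrt q/\eta^2$.*

**Proof** Put $\widehat b_i=b_i+\langle w_i,g\rangle-\lambda(\Omega\mathbf 1)_i$. W.h.p.,
$$|\widehat b_i-b_i|\le2/\sqrt\eta+3\sqrt q/\eta^2<b_i .$$
The residual of the fit $\sum\widehat b_ix_i$ is $\lambda r+\Pi^\perp g$. Its inner product with each $x_i$ is $\lambda$. Its inner product with an inactive column is at most $\lambda(1-\eta)+2<\lambda$ in absolute value. By the optimality conditions, this fit is the unique lasso solution. ∎

### 3.1 Normalized Gaussian designs

We first record the fixed-$q$ form of the threshold in [17], as a benchmark.

**Theorem 3.1** *Let the columns be independent and uniform on the sphere of radius $\sqrt n$, and let $n^{-1}\log p\to R>0$. If $R<\frac12\log\frac q{q-1}$, then (C4) holds. If $R>\frac12\log\frac q{q-1}$, then w.h.p. no $\lambda>0$ gives a lasso solution with $\widehat S=S$.*

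**Proof** Let $x$ be uniform on the unit sphere. For a unit vector $u$ and $t\in(0,1)$,
$$\mathbb P(\langle x,u\rangle>t)=(1-t^2)^{n/2+o(n)}.$$
We have $C\to I$ and $\|r\|^2\to q$ in probability, and the inactive columns are independent of $r$. A union bound gives the first claim.

If $\widehat S=S$, the residual is $\lambda r_s+\Pi^\perp g$, where $r_s=\sum s_iw_i$ for some $s\in\{\pm1\}^q$. Condition on the active columns and on $g$. By reflection symmetry, an inactive column satisfies both $\langle x,r_s\rangle>1$ and $\langle x,\Pi^\perp g\rangle\ge0$ with probability $(1-1/q)^{n/2+o_P(n)}$. In the second case such a column exists w.h.p. for each $s$. It violates the optimality conditions for every $\lambda$. ∎

### 3.2 Optimal designs for two relevant variables

A finite set $\mathcal A\subset\mathbb R^d$ is *acute* if $\langle a'-a,a''-a\rangle>0$ whenever $a,a',a''\in\mathcal A$ and $a\notin\{a',a''\}$. Gerencsér and Harangi [6] proved that $\mathbb R^d$ contains an acute set of $2^{d-1}+1$ points.

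Random words over an acute alphabet were used by Harangi [9] and by Kupavskii and Zakharov [11]. Asking for a margin in every triangle, the latter obtain $(\sqrt2-\varepsilon)^n$ points. We need a margin only in the triangles that contain a typical pair, and this doubles the exponent.

**Theorem 3.2** *Let $q=2$ and $0<R<\log2$. There are designs with $p=\lfloor e^{Rn}\rfloor$ that satisfy (C1) and (C4). On them, the lasso with a constant $\lambda$ is sign consistent for every noise law of mean $0$ and variance $1$, provided that $\min(b_1,b_2)$ exceeds a constant depending only on $R$.*

**Proof** Choose $\theta\in(0,1)$ with $(1-\theta)\log2>R$. Then choose $d$ so large that, with $\ell=2^{d-1}+1$,
$$\ell\ge4/\theta,\qquad\big((1-\theta)(d-2)-1\big)\log2>Rd .\tag{3.1}$$
Take an acute set $\mathcal A$ of $\ell$ points in the unit ball of $\mathbb R^d$. Let $\gamma>0$ be the least of the inner products in the definition of acuteness. Let $N$ be the largest multiple of $\ell$ with $dN+1\le n$.

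Draw $p$ independent words, each uniform among the words of $\mathcal A^N$ in which every letter occurs $N/\ell$ times. All such words $c$ have the same squared norm $N\nu$, where $\nu\le1$. The rescaled column attached to $c$ is
$$\frac{(c,\sqrt N,0,\dots,0)}{\sqrt{N(1+\nu)}}\in\mathbb R^n .$$
These columns are unit vectors with nonnegative inner products.

Let $c^1,c^2$ be the active words. Conditioning a uniform word of $\mathcal A^N$ on equal letter counts multiplies probabilities by at most $(N+1)^\ell$. So the probability that a given inactive word has its letter in $\{c^1_k,c^2_k\}$ at more than $(1-\theta)N$ positions $k$ is at most
$$(N+1)^\ell\,2^N(2/\ell)^{(1-\theta)N}.$$
By (3.1), this is $o(1/p)$. By Hoeffding's inequality, $c^1$ and $c^2$ agree in at most $\theta N/2$ positions w.h.p. Hence, w.h.p., every inactive word has at least $\theta N/2$ positions at which it, $c^1$ and $c^2$ carry three different letters.

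Let $u_1,u_2$ be the active columns without their signs, and let $u$ be an inactive column without its sign. Every position contributes nonnegatively to each of
$$\langle u_1-u,u_2-u\rangle,\qquad\langle u_1-u,u_1-u_2\rangle,\qquad\langle u_2-u,u_2-u_1\rangle .$$
All three are therefore at least $2\eta$, where $\eta=\gamma\theta/8$.

Put $t=\langle u_1,u_2\rangle\ge0$. Adding the last two inner products gives $1-t\ge2\eta$, so $C\succeq\eta I$. If the two signs agree, then $r=\pm(u_1+u_2)/(1+t)$, and
$$0\le\frac{\langle u,u_1+u_2\rangle}{1+t}=1-\frac{\langle u_1-u,u_2-u\rangle}{1+t}\le1-\eta .$$
If they differ, then $r=\pm(u_1-u_2)/(1-t)$, and
$$\frac{\langle u,u_1-u_2\rangle}{1-t}=1-\frac{\langle u_1-u,u_1-u_2\rangle}{1-t}\le1-\eta .$$
The same bound holds with $u_1$ and $u_2$ exchanged. This proves (C4), and Lemma 3.1 gives the rest. ∎

### 3.3 Thresholding removes the limit

The next result shows that Theorem 2.1 is not a consequence of a failure of $\ell_1$ estimation. After thresholding, the lasso can reach (1.1) up to a factor that depends only on $q$.

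**Theorem 3.3** *For fixed $q\ge2$ there is $c_q>0$ with the following property. For every sufficiently large $b$ there are designs satisfying (C1), with $\liminf n^{-1}\log p\ge c_q\log b$, on which the lasso with $\lambda=1$, thresholded at $b/2$, is sign consistent whenever $\min_ib_i\ge b$.*

**Proof** Fix $\ell\ge16$. Split $\mathbb R^{2q}$ into $q$ orthogonal planes. In each plane take the unit vectors at angles $\pi k/\ell$, $0\le k<\ell$. Let the rescaled columns be independent uniform words of length $N=\lfloor n/(2q)\rfloor$ over this alphabet, divided by $\sqrt N$ and padded with zeros. Put $\phi=q!/q^q$ and $p=\lfloor\ell^{\phi N/5}\rfloor$.

Let $J$ be the set of positions at which the active words lie in $q$ different planes. Then $|J|/N\to\phi$ in probability, and $C\succeq(|J|/N)I$. Let $z$ be the restriction of $(N/|J|)\sum_ix_i$ to the positions in $J$. Then $\langle x_i,z\rangle=1$ and $\|z\|^2=qN/|J|$.

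For an inactive $x$, each position in $J$ contributes at most $1/|J|$ to $|\langle x,z\rangle|$. It contributes at most $\cos(\pi/\ell)/|J|$ unless its letter is an active letter, which has probability $1/\ell$. Therefore
$$|\langle x,z\rangle|\le\tfrac12\big(1+\cos(\pi/\ell)\big)\le1-\ell^{-2},$$
except with probability at most $2^{|J|}\ell^{-|J|/2}\le\ell^{-|J|/4}$. W.h.p. the bound holds for all inactive $x$.

We finish with the usual dual-certificate estimate [7]. Put $e=\widehat\beta-\beta$ and $u=Xe/\sqrt n$. The properties of $z$ give
$$\|\widehat\beta\|_1-\|\beta\|_1\ge\langle z,u\rangle+\ell^{-2}\|e_{S^c}\|_1 .$$
Comparing the objective at $\widehat\beta$ and at $\beta$ then gives
$$\tfrac12\|u\|^2+\ell^{-2}\|e_{S^c}\|_1\le\|g-z\|\,\|u\| .$$
Also $\|e_S\|\le(N/|J|)^{1/2}(\|u\|+\|e_{S^c}\|_1)$. So $\|e\|_\infty\le K_q\ell^2$ w.h.p., where $K_q$ depends only on $q$. Take $\ell=\lfloor(b/(3K_q))^{1/2}\rfloor$. ∎

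## 4 Relationship between $p$, $q$ and $n$

For fixed $q\ge2$, let $R_q$ be the supremum of $\liminf n^{-1}\log p$ over designs satisfying (C1), constant magnitudes $b_i$, and lasso estimators that are model selection consistent for every noise law of mean $0$ and variance $1$. Theorems 2.1, 3.1 and 3.2 give the following.

**Corollary 4.1** *We have $R_2=\log2$, and for every $q\ge2$,*
$$\frac12\log\frac q{q-1}\le R_q\le\log\frac q{q-1}.$$
*Both statements remain true if all symmetric convex selectors are allowed.*

**Example 1** Take all magnitudes equal to $b$. Since $(q/(q-1))^{2q}\le16$, the information limit (1.1) exceeds the bound of Theorem 2.1 as soon as $qb^2>15$. Between the two exponents, consistent selection is possible on suitable designs. No symmetric convex penalty achieves it on any design.

**Example 2** Condition (C2) cannot be omitted. Fix $q$, and spread any number $p\ge n$ of pairwise non-parallel columns of norm $\sqrt n$ evenly over $\lfloor n/2\rfloor$ orthogonal planes. W.h.p. the active columns lie in different planes. Then $C=I$, and $|\langle x,r\rangle|\le1-\eta_n$ for all inactive $x$, for some deterministic $\eta_n>0$. The proof of Lemma 3.1 gives sign consistency when $\min_ib_i\ge5\sqrt q/\eta_n^2$.

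For $q\to\infty$ with $\log q=o(\log p)$, Theorem 2.2 shows that at bounded signal no design improves on the Gaussian threshold $2q\log p$ of [17] by more than a factor of two. We do not determine the exact constant in this regime, or the value of $R_q$ for $q\ge3$.

## 5 Proofs of Theorems 2.1 and 2.2

Here $g\sim N(0,I/n)$. We argue by contradiction along subsequences, on which $q^2=o(p)$ in both theorems. We may therefore take $x_1,\dots,x_q$ independent and uniform on $\mathcal D$, counting a repeated index as a failure.

### 5.1 Information inequalities

We write $I(\cdot\,;\cdot)$ for mutual information and $h$ for differential entropy, and use two standard facts [3]. If $\theta$ is uniform on $N$ points and lies with probability $\pi$ in a list of at most $L$ points computed from $Y$, then
$$I(\theta;Y)\ge\pi\log(N/L)-\log2 .\tag{5.1}$$
If $v$ is independent of $g$ and lies in a fixed $k$-dimensional subspace, then
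$$I(v;v+g)\le\frac k2\log\Big(1+\frac nk\,\mathbb E\|v-\mathbb Ev\|^2\Big).\tag{5.2}$$

The first lemma is a form of the known comparison between information and Gaussian width; see [15].

**Lemma 5.1** *Let $v$ take finitely many values, and let $(v,u)$ be independent of $g$. For $t>0$, let $v_t$ be a fresh draw from the conditional law of $v$ given $(u,v+tg)$. Then $(v_t,u)$ has the law of $(v,u)$, and*
$$I(v;v+g\mid u)\le n\sup_{t>0}\mathbb E\langle v_t,g\rangle .$$

**Proof** The triples $(v_t,u,v+tg)$ and $(v,u,v+tg)$ have the same law. So $\mathbb E\langle v_t,v+tg\rangle=\mathbb E\|v\|^2$. The least mean squared error for estimating $v$ from $(u,v+tg)$ is thus
$$m(t)=\mathbb E\|v\|^2-\mathbb E\langle v_t,v\rangle=t\,\mathbb E\langle v_t,g\rangle .$$
The formula of Guo, Shamai and Verdú [8] states that $I(v;v+g\mid u)=\frac12\int_0^nm(\sqrt{n/s})\,ds$. The claim follows, since $\frac12\int_0^n\sqrt{n/s}\,ds=n$. ∎

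The second lemma is the entropy version of the Danzer–Grünbaum argument.

**Lemma 5.2** *Fix an integer $m\ge2$ and $\tau>0$. For each $n$, let $\xi_1,\dots,\xi_m$ be identically distributed random vectors in $\mathbb R^n$ with finitely many values, and let $v$ take values in a finite set $\mathcal V\subset\mathbb R^n$. Suppose that $(v,\xi_1),\xi_2,\dots,\xi_m,g$ are independent, and that $\mathbb E\|\xi_1\|^2$ and $\mathbb E\|v\|^4$ are bounded. Suppose also that some random vector $z$ satisfies*
$$\Big\|z-\sum_{l=1}^m\xi_l-\tau g\Big\|=o_P(1),\qquad\max_{v'\in\mathcal V}\langle v'-v,z\rangle=o_P(1).$$
*Then $I(v;v+g)\le n\log\frac m{m-1}+o(n)$.*

**Proof** Write $\zeta\preceq_{\rm cx}W$ if $\mathbb E\varphi(\zeta)\le\mathbb E\varphi(W)$ for all convex $\varphi$. This order is preserved by scaling and by adding an independent vector. Put $\tau'=\tau/\sqrt2$, let $g'$ be an independent copy of $g$, and set
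$$W=\xi_2+\dots+\xi_m+\tau'g',\qquad h^*=\sup\{h(\zeta):\zeta\preceq_{\rm cx}W\}.$$
The number $h^*$ is finite, because $h(W)>-\infty$ and every admissible $\zeta$ has $\mathbb E\|\zeta\|^2\le\mathbb E\|W\|^2$. Choose $\zeta\preceq_{\rm cx}W$ with $h(\zeta)\ge h^*-1$, independent of everything else. Put $u=\xi_1+\zeta$.

*Step 1: $u$ carries limited information.* Let $\theta=(m-1)/m$. The vector $\theta\sum_{l=1}^m\xi_l$ is the conditional expectation of $\xi_2+\dots+\xi_m$ given $\sum_{l=1}^m\xi_l$. Also $\theta g'\preceq_{\rm cx}g'$. Hence
$$\theta u\preceq_{\rm cx}\theta\sum_{l=1}^m\xi_l+\theta\tau'g'\preceq_{\rm cx}W .$$
It follows that $h(u)+n\log\theta\le h^*$, and so
$$I(v;u)\le I(\xi_1;u)=h(u)-h(\zeta)\le n\log\frac m{m-1}+1 .\tag{5.3}$$

*Step 2: $u$ nearly determines $v$.* For fixed $M$, define
$$\Delta(v,w)=\max\{\langle v'-v,w\rangle:v'\in\mathcal V,\ \|v'\|\le M\}$$
if $\|v\|\le M$, and $\Delta(v,w)=0$ otherwise. As a function of $w$, this is nonnegative, convex, $2M$-Lipschitz and at most $2M\|w\|$. By hypothesis, $\Delta(v,\sum\xi_l+\tau g)=o_P(1)$. This variable is bounded in $L^2$, so its mean tends to zero. Since $\zeta\preceq_{\rm cx}W$,
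$$\mathbb E\Delta(v,u+\tau'g)\le\mathbb E\Delta(v,\xi_1+W+\tau'g)=\mathbb E\Delta\Big(v,\sum_l\xi_l+\tau g\Big)\to0 .$$

Take $v_t$ as in Lemma 5.1. If $\|v\|$ or $\|v_t\|$ exceeds $M$, then $\|v_t-v\|\le2(\|v\|^2+\|v_t\|^2)/M$. By the Cauchy–Schwarz inequality and the moment bounds,
$$\tau'\,\mathbb E\langle v_t,g\rangle=\mathbb E\langle v_t-v,u+\tau'g\rangle\le\mathbb E\Delta(v,u+\tau'g)+K/M,$$
where $K$ does not depend on $n$, $t$ or $M$. Let $n\to\infty$ and then $M\to\infty$. Lemma 5.1 gives $I(v;v+g\mid u)=o(n)$.

The claim now follows from (5.3) and $I(v;v+g)\le I(v;u)+I(v;v+g\mid u)$. ∎

### 5.2 Proof of Theorem 2.1

Suppose that $\log p\ge Rn$ along a subsequence, where $R>\log\frac q{q-1}$.

*Step 1: passing to a homogeneous set of columns.* For every $\delta>0$ there is $\alpha(\delta)>0$ with the following property. Any finite list of vectors in the unit ball has a sublist, of proportion at least $\alpha(\delta)$, on which $\|x\|^2$ varies by at most $\delta$ and whose covariance has operator norm at most $\delta$.

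To see this we use an energy increment, as in [5]. First partition the list into at most $1+1/\delta$ cells according to $\|x\|^2$. Call a cell bad if some centred unit linear functional $F$ has variance greater than $\delta$ on it. Since $|F|\le2$, the mean of $|F|$ on that cell exceeds $\delta/2$. Splitting the cell by the sign of $F$ therefore raises its average squared norm of the cell mean by at least $\delta^2/4$. As long as bad cells hold half of the list, split all of them. Each round adds at least $\delta^2/8$ to an average that cannot exceed $1$. The process thus stops with a bounded number of cells, and the largest cell that is not bad has the required property.

Apply this to the columns $X_j/\sqrt n$. Let $\delta\to0$ so slowly that the failure probability is $o(\alpha(\delta)^q)$ and $\log(1/\alpha(\delta))=o(n)$. If $\mu_0$ is the mean of the chosen cell, discard its elements with $|\langle x-\mu_0,\mu_0\rangle|>\delta^{1/4}$. Their proportion is at most $\delta^{1/2}$.

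Call the remaining list $A$. Let $\mu$ be its mean and $d$ the trace of its covariance, and write $\bar x=x-\mu$. The operator norm of the covariance tends to zero, and uniformly on $A$,
$$\langle\bar x,\mu\rangle=o(1),\qquad\|\bar x\|^2=d+o(1).\tag{5.4}$$
From now on, condition on $x_1,\dots,x_q\in A$. The $x_i$ are then independent and uniform on $A$, and still $\widehat S=S$ w.h.p. Moreover, $\langle\bar x_i,\bar x_j\rangle=o_P(1)$ for $i\ne j$, so
$$C=dI+\|\mu\|^2\mathbf 1\mathbf 1'+o_P(1).\tag{5.5}$$

Assume that $b_1$ is the smallest magnitude, and put $v=b_1x_1$. By (5.1),
$$(1-o(1))\log p\le I(x_1;Y)\le I(v;v+g).\tag{5.6}$$
Together with (5.2), this shows that $d$ is bounded away from zero. Together with Lemma 5.1, it shows that $\mathbb E\max_{x\in A}\langle x,g\rangle\ge R/(2B)$ for large $n$. This maximum has variance at most $1/n$ by the Gaussian Poincaré inequality. Hence w.h.p.
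$$\max_{x\in A}\langle x,g\rangle\ge R/(3B).\tag{5.7}$$

*Step 2: the residual.* On the event $\widehat S=S$, write the fit as $\sum\widehat b_ix_i$, with all $\widehat b_i\neq0$. Put
$$c_i=b_i-\widehat b_i,\qquad\rho=\sum_ic_ix_i+g,\qquad\gamma_i=\langle x_i,\rho\rangle .$$
The vector $X'\rho/\sqrt n$ is a subgradient of the penalty at $\widehat\beta$. Hence $\langle\rho,X(\tilde\beta-\widehat\beta)\rangle\le0$ for every signed permutation $\tilde\beta$ of $\widehat\beta$. We may change one sign, exchange two active coefficients, or move the first coefficient to an inactive column. These three choices give
$$\gamma_i\widehat b_i\ge0,\qquad(\gamma_i-\gamma_j)(\widehat b_i-\widehat b_j)\ge0,\qquad\langle x,\rho\rangle\le|\gamma_1|\ \text{ for inactive }x .\tag{5.8}$$

Summing the first inequality over $i$ shows that the fit has norm at most $\|Y\|$. By (5.5), there is then a constant $K$ with $\max_i|c_i|\le K$ w.h.p. Consequently
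$$\gamma_i=dc_i+\|\mu\|^2\sum_jc_j+o_P(1).\tag{5.9}$$

Fix $\varepsilon>0$. W.h.p., $c_j<c_1-\varepsilon$ would imply $\gamma_j<\gamma_1$, hence $\widehat b_j\le\widehat b_1$, and hence $b_j<b_1$, which is false. So $c_j\ge c_1-o_P(1)$ for all $j$.

If $\gamma_1<0$, then $\widehat b_1<0$ and $c_1>0$, and (5.9) gives $\gamma_1\ge-o_P(1)$. Thus in all cases $|\gamma_1|\le\gamma_1+o_P(1)$. By (5.8) and (5.4),
$$\max_{x\in A\setminus\{x_2,\dots,x_q\}}\Big\langle x-x_1,\ \sum_ic_i\bar x_i+g\Big\rangle\le o_P(1).\tag{5.10}$$

Let $x^*$ attain the maximum in (5.7). It is a function of $g$ alone. So it is inactive w.h.p., and $\langle x^*,\bar x_i\rangle=o_P(1)$ for all $i$. Inserting it into (5.10) gives $\langle x^*,g\rangle\le dc_1+o_P(1)$. Since $d\le1$, we get $c_1\ge\kappa:=R/(4B)$ w.h.p.

We now change the $c_i$ by $o_P(1)$, and redefine them on an event of vanishing probability, so that $\kappa\le c_1\le c_i\le K$ always. This preserves (5.10).

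*Step 3: making the weights equal.* Let $\mathcal J=\{0,2,3,\dots,q\}$ and $\bar x_0=g/K$. Dividing the vector in (5.10) by $c_1$ gives
$$\rho^*=\bar x_1+\sum_{j\in\mathcal J}t_j\bar x_j,\qquad1\le t_j\le K/\kappa .$$
Let $\Psi$ be the positive part of the maximum of $\langle x-x_1,\rho^*\rangle$ over $A\setminus\{x_2,\dots,x_q\}$. It is $o_P(1)$ and bounded in $L^2$, so $\mathbb E\Psi\to0$.

For $E\subset\mathcal J$, let $\mathbb E_E$ denote the expectation over the variables indexed by $\mathcal J\setminus E$, with the others held fixed. Put $t^E_j=\mathbb E_Et_j\ge1$ for $j\in E$, and $t_j^E=0$ otherwise. For $j\notin E$ we have $\|\mathbb E_E\,t_j\bar x_j\|=o(1)$, because $t_j$ is bounded and $\bar x_j$ is centred with covariance of vanishing operator norm. Hence
$$\rho^E:=\bar x_1+\sum_jt^E_j\bar x_j=\mathbb E_E\rho^*+o(1).$$
A fixed $x\in A$ coincides with one of the averaged columns with probability at most $q/|A|$. So, uniformly in $x\in A\setminus\{x_2,\dots,x_q\}$,
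$$\langle x-x_1,\rho^E\rangle\le\mathbb E_E\Psi+2\big(q\,\mathbb E_E\|\rho^*\|^2/|A|\big)^{1/2}+o(1)=o_P(1).\tag{5.11}$$

The all-ones vector in $\mathbb R^{\mathcal J}$ is a convex combination of the vectors $t^E$. Indeed, given $s\ge0$ with support $E\ne\emptyset$, subtract $\alpha t^E$, where $\alpha=\min_{j\in E}s_j/t^E_j$. The support shrinks, and the largest entry drops by at least $\alpha$. Starting from the all-ones vector, we reach $0$ with total weight at most $1$. The remaining weight goes to $t^\emptyset=0$.

It follows that
$$z=\sum_{i=1}^q\bar x_i+g/K$$
is a convex combination of the $\rho^E$. By (5.11), $\langle x-x_1,z\rangle\le o_P(1)$ uniformly in $x\in A\setminus\{x_2,\dots,x_q\}$. For the excluded columns, $\langle x_j-x_1,z\rangle=d-d+o_P(1)$.

Lemma 5.2 now applies with $m=q$, $\xi_l=\bar x_l$, $\tau=1/K$ and $\mathcal V=b_1A$. With (5.6), it gives $R\le\log\frac q{q-1}$, a contradiction. ∎

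### 5.3 Proof of Theorem 2.2

When $q$ grows, we can no longer condition on all active columns lying in one cell. We show instead that consistency itself forces the certificate $r$ to be nearly a sum of independent terms, once a few of its terms are removed.

Put $H=q\log(p/q)$, and suppose that $H\ge Rn$ along a subsequence, where $R>1$. By (5.1) and (5.2),
$$(1-o(1))H\le\frac n2\log(1+B^2).$$
Since $p/q\to\infty$, this gives $q=o(n)$.

When the signs are recovered, the residual has inner product $\lambda>0$ with every $x_i$. Any relation $\sum a_ix_i=0$ must then have $\sum a_i=0$. For linearly dependent columns this holds for at most half of the sign choices. Hence $C$ is invertible w.h.p.

Given the unsigned columns, $\mathbf 1'(C+I)^{-1}\mathbf 1$ is a quadratic form in independent signs. Its mean is ${\rm tr}(C+I)^{-1}\ge q/2$, and its variance is at most $2q$. So w.h.p.
$$\|r\|^2=\mathbf 1'\Omega\mathbf 1\ge q/4 .\tag{5.12}$$
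Define
$$\mathcal P=\{z:\langle x,z\rangle\le1\text{ for all }x\in\mathcal D\},\qquad T=\min\Big\{\frac{\|r\|^2}{2B\sqrt q},\ \frac{n^{1/4}\|r\|}2\Big\}.$$
By (5.12), $T\ge\tau\sqrt q$ w.h.p., where $\tau=1/(8B)$.

**Lemma 5.3** *W.h.p., $r+t\,\Pi^\perp g\in\mathcal P$ for all $|t|\le T$.*

**Proof** When the signs are recovered, the residual is $\lambda r+\Pi^\perp g$, and it lies in $\lambda\mathcal P$. Computing $\langle r,Y\rangle$ in two ways gives
$$\sum_ib_i+\langle r,g\rangle=\sum_i\widehat b_i+\lambda\|r\|^2 .$$
We have $\widehat b_i>0$ and $\sum b_i\le B\sqrt q$. Also $\langle r,g\rangle\le n^{-1/4}\|r\|$ w.h.p. Hence $\lambda\le1/T$, so $r+t\,\Pi^\perp g\in\mathcal P$ for some $t\ge T$. Since $-g$ has the law of $g$, w.h.p. the same holds for some $t\le-T$. The claim follows from the convexity of $\mathcal P$. ∎

**Lemma 5.4** *Let $x_0$ be a further independent uniform element of $\mathcal D$. There are constants $\eta>0$ and $M$ such that w.h.p.*
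$$|\langle x_0,r\rangle|\le1-2\eta,\qquad\|r\|^2\le Mq .$$

**Proof** Let
$$A=\{x\in\mathcal D:1-\langle x,r\rangle<T/(4B\sqrt q)\},\qquad\alpha=|A|/(2p).$$
We claim that $\alpha=o_P(1)$. If not, then along a subsequence we can fix values of $x_1,\dots,x_q$ for which $\alpha$ is bounded away from zero and the event of Lemma 5.3 has conditional probability at least $3/4$. Now $A$ and $\Pi$ are deterministic.

On that event, $\max_{x\in A}\langle\Pi^\perp x,g\rangle\le1/(4B\sqrt q)$. This maximum has variance at most $1/n=o(1/q)$. So for large $n$,
$$\mathbb E\max_{x\in A}\langle\Pi^\perp x,g\rangle\le\frac1{2B\sqrt q}.\tag{5.13}$$

Run a fresh copy of the experiment, with active columns $x_1',\dots,x_q'$. Put $J=\{i:x_i'\in A\}$ and $v=\sum_{i\in J}b_ix_i'$. Given $J$ and the columns outside $J$, the remaining columns are independent and uniform on $A$. Applying (5.1) conditionally, with lists of size $q^{|J|}$, gives
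$$I(v;v+g\mid J)\ge(\alpha-o(1))\,q\log(2\alpha p/q)-\log2=(\alpha-o(1))H .$$
On the other hand, subadditivity of entropy gives
$$I(v;v+g\mid J)\le I(\Pi v;\Pi v+g\mid J)+I(\Pi^\perp v;\Pi^\perp v+g\mid J).$$
By (5.2), the first term is at most $\frac q2\log(1+nB^2/q)=o(n)$. By Lemma 5.1 and (5.13), the second is at most
$$\frac{n}{2B\sqrt q}\,\mathbb E\sum_{i\in J}b_i\le\frac{\alpha n}2 .$$
This contradicts $H\ge n$, and proves the claim.

Since $\mathcal D$ is symmetric, $1-|\langle x_0,r\rangle|\ge T/(4B\sqrt q)$ w.h.p. This gives the first assertion, with $2\eta=\tau/(4B)$. It also gives $T\le4B\sqrt q$. By (5.12), the second term in the definition of $T$ exceeds $4B\sqrt q$ for large $n$. So $\|r\|^2\le8B^2q$. ∎

**Lemma 5.5** *There are a deterministic odd function $f:\mathcal D\to\mathbb R^n$ with $\mathbb E\|f(x_1)\|^2=O(1)$, and a random set $G\subset\{1,\dots,q\}$ determined by the unsigned active columns, such that*
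$$|G|=q-o_P(q),\qquad\Big\|\sum_{i\in G}w_i-\sum_{i=1}^qf(x_i)\Big\|=o_P(\sqrt q).$$

**Proof** Changing the sign of $x_j$ changes the sign of $w_j$ and leaves the other $w_i$ fixed. We use this throughout.

*Step 1: bounded sums with random signs.* Let $a$ be a random vector whose law is invariant under sign changes, and suppose that $|\sum a_j|\le u$ w.h.p., where $u$ is a constant. We claim that its entries split into a *main part* $a'$ and a *remainder* $a''$ with
$$\|a'\|_1\le u\ \text{ w.h.p.},\qquad\|a''\|=o_P(1).$$
This is a limiting form of the decomposition in [14].

Let $k\to\infty$ so slowly that, w.h.p., the conditional probability of $|\sum a_j|>u$ given the $|a_j|$ is less than $2^{-k-1}$. Let $a'$ consist of the $k$ entries of largest modulus. With conditional probability at least $2^{-k-1}$, these entries are all nonnegative and $\sum a_j''\ge0$. So $\|a'\|_1\le u$, and hence $\|a''\|_\infty\le u/k$.

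By symmetry, $|\sum a_j''|>u$ has conditional probability at most $2^{-k}$. If $\|a''\|\ge\varepsilon$, the Berry–Esseen inequality bounds this probability below by $2\Phi(-u/\varepsilon)-2u/(k\varepsilon)$, where $\Phi$ is the standard normal distribution function. For large $k$ the two bounds conflict. This proves the claim.

*Step 2: a typical row of $\Omega$.* We have $\Omega_{ii}=\|w_i\|^2\ge1$. Given the unsigned columns, $\|r\|^2$ has mean ${\rm tr}\,\Omega$ and second moment at most $3({\rm tr}\,\Omega)^2$. The Paley–Zygmund inequality and Lemma 5.4 give ${\rm tr}\,\Omega\le2Mq$ w.h.p. By exchangeability, $\Omega_{11}=O_P(1)$.

Apply Step 1 to $a_j=\langle x_0,w_j\rangle$. It gives $\|a\|\le1$ w.h.p., so $\langle x_0,w_1\rangle=o_P(1)$ by exchangeability.

Let $r_-$ be the vector $r$ formed from $x_2,\dots,x_q$ alone, and put $Z_i=\langle x_i,r_-\rangle$ for $i=0,1$. Then
$$r=r_-+(1-Z_1)w_1 .\tag{5.14}$$
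Hence $|Z_0|\le1-2\eta+o_P(1)(1+|Z_1|)$ w.h.p. The same holds with the indices $0$ and $1$ exchanged, so $|Z_1|\le1-\eta$ w.h.p.

Since $w_1\perp r_-$, (5.14) also gives $Z_1=-\sum_{j\ne1}\Omega_{1j}/\Omega_{11}$. Apply Step 1 to this sum. There is a sequence $\delta_n\to0$ such that, w.h.p., the off-diagonal entries of row $1$ split into a main part of $\ell_1$ norm at most $(1-\eta)\Omega_{11}$ and a remainder of Euclidean norm at most $\delta_n$. Call an index *regular* if its row splits in this way. All but $o_P(q)$ indices are regular.

*Step 3: $C$ has few large eigenvalues.* Consider the submatrix of $\Omega$ on the regular indices. Keep its diagonal, and keep the entry $(i,j)$ if it is in the main part of both row $i$ and row $j$. By Gershgorin's theorem, the resulting symmetric matrix has all eigenvalues at least $\eta$.

The discarded part has squared Frobenius norm at most $2q\delta_n^2$. It therefore has $o(q)$ eigenvalues of modulus above $\eta/2$. By Weyl's inequalities and interlacing, $\Omega$ has $o_P(q)$ eigenvalues below $\eta/2$. Thus $C$ has $o_P(q)$ eigenvalues above $L=2/\eta$.

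*Step 4: large correlations come only from common factors.* Fix $K\ge1$. Let $Q$ be the projection onto the eigenvectors of $\mathbb Ex_1x_1'$ with eigenvalue above $K/q$. Its rank is at most $q/K$. Put $\tilde x=(I-Q)x$, and let $\tilde C\preceq C$ be the Gram matrix of the $\tilde x_i$. Then
$$\mathbb E\sum_j\tilde C_{1j}^2\le K+1 .\tag{5.15}$$

Write $\tilde C=C^-+C^+$, where the two terms are the spectral parts with eigenvalues at most $L$ and above $L$. By Step 3 and (5.15),
$${\rm tr}\,C^+\le({\rm rank}\,C^+)^{1/2}\|\tilde C\|_F=o_P(q).$$
The matrix $C^+$ is positive semidefinite, with exchangeable diagonal entries bounded by $1$. Therefore
$$\max_j|C^+_{1j}|\le(C^+_{11})^{1/2}=o_P(1).$$
Also $\sum_j(C^-_{1j})^2\le L^2$. So, for fixed $\gamma>0$, the number $D$ of indices $j\ne1$ with $|\tilde C_{1j}|\ge\gamma$ is at most $4L^2/\gamma^2$ w.h.p.

Given $x_1$, however, $D$ is binomial with $q-1\to\infty$ trials. Such a variable exceeds any fixed level with probability bounded away from zero, unless its mean tends to zero. Hence $\mathbb E[D\mid x_1]=o_P(1)$, and $D=0$ w.h.p. We conclude that $\max_{j\ne1}|\tilde C_{1j}|=o_P(1)$.

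Use this bound for the main part of row $1$ of $\Omega$, and (5.15) for the remainder. We obtain
$$\langle\tilde x_1,w_1\rangle=\sum_j\Omega_{1j}\tilde C_{1j}=\Omega_{11}\|\tilde x_1\|^2+o_P(1).\tag{5.16}$$
Since this holds for every fixed $K$, it also holds for some sequence $K\to\infty$. Fix such a sequence.

*Step 5: identifying $w_1$.* For a constant $L'\ge1$, let $F$ be the set of regular indices with $\Omega_{ii}\le L'$. The corresponding rows of $\Omega$ have norm at most $3L'$ for large $n$. So
$$\sum_{i\in F}\|Qw_i\|^2\le({\rm rank}\,Q)^{1/2}\Big(\sum_{i,j\in F}\Omega_{ij}^2\Big)^{1/2}\le3L'q/\sqrt K=o(q).$$
As $L'$ is arbitrary and $\Omega_{11}=O_P(1)$, exchangeability gives $\|Qw_1\|=o_P(1)$. Hence $\langle\tilde x_1,w_1\rangle=1+o_P(1)$, and (5.16) gives $\|\tilde x_1\|^{-2}=\Omega_{11}+o_P(1)$.

Put $f_0(x)=\tilde x/\|\tilde x\|^2$, with $f_0(x)=0$ if $\tilde x=0$. Then
$$\|w_1-f_0(x_1)\|^2=\Omega_{11}+\frac{1-2\langle\tilde x_1,w_1\rangle}{\|\tilde x_1\|^2}=o_P(1).$$

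*Step 6: truncation.* Choose $\varepsilon_n\to0$ with $\varepsilon_n\ge1/q$ such that, with probability at least $1-\varepsilon_n$, the matrix $C$ is invertible and $\|w_1-f_0(x_1)\|\le\varepsilon_n$. Define
$$f=f_0\,\mathbf 1\{\|f_0\|\le\varepsilon_n^{-1/8}\},\qquad G=\{i:\|w_i-f(x_i)\|\le\varepsilon_n\},$$
with $G=\emptyset$ if $C$ is singular. Then $G$ does not depend on the signs, and $\mathbb P(1\in G)\to1$.

The vectors $w_i\mathbf 1\{i\in G\}-f(x_i)$ have second moments at most $\varepsilon_n^2+\varepsilon_n^{3/4}$. By sign symmetry they are orthogonal in $L^2$. This proves the two displayed claims of the lemma. Finally,
$$\frac1q\sum_i\|f(x_i)\|^2\le\frac2q\,{\rm tr}\,\Omega+o_P(1)\le4M+o_P(1).$$
The left side has variance at most $\varepsilon_n^{-1/2}/q\to0$, so its mean $\mathbb E\|f(x_1)\|^2$ is bounded. ∎

**Completion of the proof.** Reversing the signs of the $x_i$ with $i\notin G$ is a bijection of $\mathcal D^q$ that fixes $G$ and $\Pi$. It therefore preserves the law of the experiment. By Lemma 5.3, w.h.p. both vectors
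$$\sum_{i\in G}w_i\pm\sum_{i\notin G}w_i+\tau\sqrt q\,\Pi^\perp g$$
lie in $\mathcal P$, and so does their average. Put
$$z=q^{-1/2}\sum_{i\in G}w_i+\tau\,\Pi^\perp g .$$
Then w.h.p.
$$\langle x,z\rangle\le q^{-1/2}\ \text{ for all }x\in\mathcal D,\qquad\langle x_i,z\rangle=q^{-1/2}\,\mathbf 1\{i\in G\}.\tag{5.17}$$

Fix $m\ge2$, and choose disjoint sets $U_1,\dots,U_m$ of $k=\lfloor q/m\rfloor$ indices each. Define
$$\xi_l=q^{-1/2}\sum_{i\in U_l}f(x_i),\qquad v=\sum_{i\in U_1}b_ix_i,$$
and let $\mathcal V$ be the set of possible values of $v$. By sign symmetry, $\mathbb E\|\xi_1\|^2=O(1)$ and $\mathbb E\|v\|^4\le3B^4$.

Fewer than $m$ indices are left over, and $\mathbb E\|\Pi g\|^2\le q/n\to0$. So Lemma 5.5 gives $\|z-\sum_l\xi_l-\tau g\|=o_P(1)$. By (5.17), w.h.p.
$$0\le\max_{v'\in\mathcal V}\langle v'-v,z\rangle\le q^{-1/2}\sum_{i\notin G}b_i\le B\,(1-|G|/q)^{1/2}=o_P(1).$$
Thus Lemma 5.2 applies. Combine it with (5.1) for $(x_i)_{i\in U_1}$, using lists of size $q^k$:
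$$(1-o(1))\frac Hm\le I(v;v+g)\le n\log\frac m{m-1}+o(n).$$
Hence $R\le m\log\frac m{m-1}$ for every $m$. Letting $m\to\infty$ contradicts $R>1$. ∎
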